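\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{definition}{\sc Definition}
\newtheorem{rem}{\sc Remark}
\newtheorem{ex}{\sc Example}
\newenvironment{proof}{\par \sc Proof.\rm}{\hspace*{\fill}$\bullet$\vspace{1ex}}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\Diamond$\end{rem}}
\newenvironment{example}{\begin{ex}\rm}{\hspace*{\fill}$\diamondsuit$\end{ex}}

\begin{document}
\title{An Exact Criterion for the Algorithmic Identification of Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe an infinite sequence of possibly dependent data and must settle, in the limit, on a program for a computable measure for which the sequence is Martin-L\"of typical. Vit\'anyi and Chater showed how to do this when the candidates form a computably enumerable (c.e.) or co-c.e.\ set of halting programs. We replace their hypothesis by one that is necessary and sufficient. Identification is possible exactly when the data yield, in the limit, an upper bound on both the program length and the randomness deficiency of some explanation. No enumerability, ergodicity, or orthogonality is assumed, and the alphabet may be infinite. The main tool is a splicing property of typical sequences. With it, one algorithm can handle any $N$ candidate programs, halting or not, given a deficiency bound. Without that bound even a team of $N-1$ algorithms fails. If $r$ bounds both length and deficiency, then a final program of $\Theta(2^r)$ bits is sufficient and, in the worst case, necessary. We also determine the power of vacillating and probabilistic algorithms.
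\end{abstract}

\section{Introduction}\label{sect.0}
A learner reads a text produced by a stochastic source, in which each symbol may depend on all earlier ones. After each symbol the learner proposes a program that assigns probabilities to texts. Following Gold \cite{Go67}, we allow finitely many revisions and ask that the last proposal be right. A single text need not determine its source, so a proposal counts as right if the text is a typical outcome of it.

Vit\'anyi and Chater \cite[Theorem 2]{VC13} proved that this can be achieved for all sequences that are typical for a member of a c.e.\ or co-c.e.\ set of halting programs for measures. This is the dependent-data form of their identification theorem. It cannot be extended to all computable measures \cite{BFMS18}. We determine exactly how far it can be extended.

The difficulty lies with programs that do not halt. A halting program that explains the data badly is eventually refuted. A program that falls silent may never be refuted, and it cannot be told from a slow one. For computable functions the remedy is to run all unrefuted programs in parallel and take the first answer. This works because they agree wherever they halt. Unrefuted measures need not agree on a single nonempty string, so their answers need not even form a measure. We show that one can take the first answer for each \emph{conditional} probability instead, and that the data are typical for the result.

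\subsection{Preliminaries}
The alphabet $L$ is either $\{0,\ldots,l-1\}$ with $l\geq 2$, or the set ${\cal N}$ of natural numbers. The prefix of length $n$ of $x\in L^\infty$ is $x_{1:n}$. For a probability measure $\mu$ on $L^\infty$ and a string $y$, we write $\mu(y)$ for the probability of starting with $y$. Logarithms are binary.

A \emph{program} $e$ is a binary string, of length $|e|$, for the universal machine of Appendix~\ref{sect.comput}. On input $(y,j)\in L^*\times{\cal N}$ it returns a rational $e(y,j)$ or runs forever. It is \emph{valid} if there is a measure $\mu_e$ such that, for all $y$ and $j$, it halts with $|e(y,j)-\mu_e(y)|\leq 2^{-j}$. The \emph{deficiency} of $x$ for a computable measure $\mu$ is
\[
\sigma_\mu(x)=\sup_{n\geq0}\Big\{\log\frac1{\mu(x_{1:n})}-K(x_{1:n})\Big\},
\]
where $K$ is prefix Kolmogorov complexity. We abbreviate $\sigma_{\mu_e}$ to $\sigma_e$. As in \cite{VC13}, the sequence $x$ is \emph{typical} for $\mu$ if $\sigma_\mu(x)<\infty$. This is randomness in the sense of Martin-L\"of \cite{Ma66,LV08}.

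\begin{definition}\label{def.id}
\rm
A program $e$ is \emph{correct} for $x$ if it is valid and $x$ is typical for $\mu_e$. An algorithm $A$, that is, a total computable map from strings to programs, \emph{identifies} $x$ if its guesses $A(x_{1:n})$ are eventually equal to one program that is correct for $x$. A set $X\subseteq L^\infty$ is \emph{identifiable} if one algorithm identifies all its members.
\end{definition}

This is the success criterion in the statement of \cite[Theorem 2]{VC13}. In \cite{BFS18} it is called weak EX-learning.

\begin{definition}
\rm
The \emph{stochasticity level} $\rho(x)$ is the least $r\in{\cal N}$ such that some valid $e$ has $|e|\leq r$ and $\sigma_e(x)\leq r$. It is $\infty$ if there is no such $r$.
\end{definition}

This adapts Kolmogorov's $(\alpha,\beta)$-stochasticity \cite{Sh83} to infinite sequences. Finally, a function $F:L^\infty\to{\cal N}\cup\{\infty\}$ is \emph{lower semicomputable} if $F(x)=\sup_n F_0(x_{1:n})$ for a total computable $F_0:L^*\to{\cal N}$.

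\subsection{Related work}\label{sect.rel}
Angluin \cite{An88} treated uniformly computable lists of distributions under i.i.d.\ drawing. Vit\'anyi and Chater treated c.e.\ and co-c.e.\ sets and dependent data, first over finite alphabets \cite{VC13} and then over infinite ones \cite{VC17}. Bienvenu, Figueira, Monin, and Shen \cite{BFMS18} proved that already the computable Bernoulli measures cannot all be identified. Leshem \cite{Le26} characterized the properties of a mean that can be decided in the limit, when the mean comes from a uniformly computable list.

Two papers are closest to ours. Barmpalias and Stephan \cite{BS17} proved that an oracle permits identification of all computable measures iff it is high. They also observed that a successful learner can bound the deficiency of its final guess in the limit. This observation is the easy direction of our criterion, and we prove the converse. Barmpalias, Fang, and Stephan \cite{BFS18} showed that identifying measures is equivalent to identifying their parameters, within an effectively orthogonal family that is computably parametrized by an effectively closed set. They obtained a second equivalence for a specially constructed family. We know of no earlier criterion for arbitrary classes. A deficiency bound also serves as advice in \cite{BM12}, where the aim is to approximate a member of an orthogonal family rather than to find a program.

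Several of our statements have models in the inductive inference of functions. There an upper bound on program size suffices by itself \cite{FW79}; see \cite{FBW98} for the size of the resulting program. Vacillation among finitely many correct programs adds no power, by a theorem of Barzdin and Podnieks, see \cite{CS83}. Probabilistic learners correspond to teams \cite{Pi89}. These results rest on the agreement of unrefuted programs, which is absent here. We show that the first of them fails for measures, while the other two survive. Our lower bounds use the ideas of locking sequences \cite{BB75} and of diagonalization against teams \cite{Sm82}.

The splicing property is related to Vovk's criterion \cite{Vo87}, which compares typicality for two measures through the Hellinger distances of their predictions. We give a direct proof by a product identity. Milovanov \cite{Mi20} used Vovk's work to compare finitely many explanations of one sequence, with prediction rather than identification as the goal.

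\subsection{Results}
In Section~\ref{sect.1} we give an algorithm for a finite set of arbitrary programs together with a deficiency bound (Theorem~\ref{theo.1}). Section~\ref{sect.2} contains the main result: a set of sequences is identifiable iff on that set $\rho$ has a finite lower semicomputable upper bound (Theorem~\ref{theo.2}). In Section~\ref{sect.3} we show that the deficiency bound is indispensable (Theorem~\ref{theo.3}), and we give matching lower bounds on code length and on the number of revisions (Theorem~\ref{theo.4}). Section~\ref{sect.4} concerns prediction and Section~\ref{sect.concl} concludes. Appendices~\ref{sect.comput}--\ref{sect.measure} develop the tools, and Appendix~\ref{sect.proofs} proves the theorems.

\section{Finite Sets of Programs That Need Not Halt}\label{sect.1}
Suppose that we hold finitely many candidate programs, and know only that one of them is valid and fits the data within a given deficiency. The others may compute wrong measures, return inconsistent values, or fail to halt.

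\begin{theorem}\label{theo.1}
{\sc Identification Without a Halting Guarantee}
There is an algorithm that receives a set $E$ of $N$ programs and $c\in{\cal N}$, and identifies every sequence $x$ such that $\sigma_e(x)\leq c$ for some valid $e\in E$. On such a sequence all its guesses are valid, and it changes its guess at most $N-1$ times. The guesses come from a list of $2^N-1$ programs that depends only on $E$. If $E$ consists of all programs of length at most $r$, then each guess has length at most $2^{r+1}+O(1)$.
\end{theorem}

Here is the idea; the proof is in Appendix~\ref{sect.proofs}. We convert each program into a forecaster, which maps a string to a distribution for the next symbol. The conversion preserves typicality for a valid program. For an invalid program it gives a forecaster with finite domain. We discard a candidate when its deficiency is seen to exceed $c$. Our guess is the measure that, after each string, uses the forecast of whichever remaining candidate answers first. Invalid candidates affect only finitely many forecasts. Valid ones may take turns forever, and Lemma~\ref{lem.splice} shows that this does not destroy typicality.

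\begin{corollary}\label{cor.1}
There is an algorithm that receives $b,c\in{\cal N}$ and has the following property. For every measure $\mu$ with a program of length at most $b$, it identifies a sequence drawn from $\mu$ with probability at least $1-2^{-c}$.
\end{corollary}

Indeed, take for $E$ all programs of length at most $b$, and use Lemma~\ref{lem.typ}(a).

\section{Arbitrary Sets of Computable Measures}\label{sect.2}
We also consider two more liberal kinds of algorithm. An algorithm \emph{vacillates correctly} on $x$ if it makes only finitely many distinct guesses, and $A(x_{1:n})$ is correct for $x$ for all large $n$. These guesses may compute different measures. A \emph{probabilistic} algorithm computes its $n$th guess from $x_{1:n}$ and the first $n$ tosses of a fair coin.

\begin{theorem}\label{theo.2}
{\sc Criterion for Computable Measure Identification}
For every $X\subseteq L^\infty$ the following are equivalent.

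(i) The set $X$ is identifiable.

(ii) There is a lower semicomputable $F$ with $\rho(x)\leq F(x)<\infty$ for all $x\in X$.

(iii) Some algorithm vacillates correctly on every $x\in X$.

(iv) Some probabilistic algorithm identifies every $x\in X$ with probability greater than $1/2$.

\noindent
Moreover, for $t\geq1$, some probabilistic algorithm identifies every $x\in X$ with probability greater than $1/(t+1)$ iff $X$ is a union of $t$ identifiable sets.
\end{theorem}

Condition (ii) asks only for a number. The number may be a gross overestimate, and it need not reveal which programs halt. To pass from (ii) to (i) we restart the algorithm of Theorem~\ref{theo.1} whenever the approximation to $F(x)$ grows. Conversely, the lengths and observed deficiencies of a learner's guesses provide a bound $F$. For a probabilistic learner this bound is a random variable, and we take its quantiles. The details are in Appendix~\ref{sect.proofs}.

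\begin{corollary}\label{cor.2}
Let ${\cal C}$ be any set of computable measures, and $0<p\leq1$.

(a) One algorithm identifies every sequence that is typical for a member of ${\cal C}$ iff some lower semicomputable $F$ satisfies $\rho\leq F<\infty$ on all these sequences.

(b) One algorithm succeeds with $\mu$-probability at least $p$ for every $\mu\in{\cal C}$ iff some lower semicomputable $F$ satisfies $\mu\{x:\rho(x)\leq F(x)<\infty\}\geq p$ for every $\mu\in{\cal C}$.
\end{corollary}

Part (a) is a special case of the theorem. For (b), apply the theorem to the set on which the algorithm succeeds, and conversely to the set where $\rho\leq F<\infty$.

\begin{remark}
We recover \cite[Theorem 2]{VC13} as follows. For a co-c.e.\ set $B$ of valid programs, let $F(x)$ be the least $r$ such that some $e\in B$ has $|e|\leq r$ and $\sigma_e(x)\leq r$. We confirm $F(x)>r$ once each program of length at most $r$ has been removed from $B$ or has shown a deficiency above $r$. So $F$ is lower semicomputable. It is at least $\rho$, and it is finite on every sequence that is typical for a member of $B$. For a c.e.\ set, use only the first $r$ programs enumerated. Example~\ref{exam.A} gives a set that satisfies (ii) and is not covered by any such $B$.
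\end{remark}

\section{Lower Bounds}\label{sect.3}
Suppose that one of $N$ given programs is correct, but we have no deficiency bound. A team of $N$ algorithms trivially has a successful member, since each can adopt one candidate. No smaller team will do.

\begin{theorem}\label{theo.3}
{\sc Necessity of the Deficiency Bound}
Let $A_1,A_2,\ldots$ be a uniformly computable sequence of algorithms, each receiving a finite set of programs along with the data. There is a constant $\gamma$ such that the following holds for all $k\geq1$, with $N=2^k$ and $b=k+\gamma$. There are a set $E$ of $N$ programs of length $b$, a valid $e\in E$ with $\mu_e(0^b1)=1$, and a computable sequence $x$ with $\mu_e(\{x\})>0$, such that none of $A_1,\ldots,A_{N-1}$ identifies $x$ when given $E$.
\end{theorem}

The sequence $x$ is typical for $\mu_e$ because it has positive probability. In the proof, each candidate assumes a different value for the number of team members that are stuck on invalid guesses. The candidate with the right value defeats all the other members.

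\begin{remark}
Let ${\cal H}$ consist of the measures $\mu$ that, for some $b$, have a program of length at most $b$ and satisfy $\mu(0^b1)=1$. These sources announce a bound on their own complexity. By Corollary~\ref{cor.1}, for every $\delta>0$ one algorithm succeeds on all of ${\cal H}$ with probability at least $1-\delta$. By Theorem~\ref{theo.3}, no algorithm and no finite team succeeds almost surely. So program length alone cannot replace $\rho$ in Theorem~\ref{theo.2}. Neither can deficiency alone, since the computable sequence in Theorem~\ref{theo.3} has deficiency at most $0$ for its own point mass.
\end{remark}

The answer in Theorem~\ref{theo.1} records which candidates remain, at one bit per candidate. One might hope to name a good explanation in about $\log N$ bits. In fact almost all $N$ bits are needed.

\begin{theorem}\label{theo.4}
{\sc The Cost of Identification}
Let $A$ be any algorithm that, given a finite set $E$ of programs, identifies every $x$ with $\sigma_e(x)\leq1$ for some valid $e\in E$. Call these sequences admissible for $E$. Let $k\geq1$ and $N=2^k$. In (i) and (ii) the programs have length $k+O(1)$, with the constant depending only on $A$.

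(i) For some set $E$ of $N$ programs, $A$ has at least $2^{N-k-1}$ distinct final guesses on admissible sequences. Hence one of them has length at least $N-k-1$.

(ii) For some set $E$ of $N$ programs, $A$ changes its guess at least $N-1$ times on an admissible sequence.

(iii) For some set $E$ of two programs and some admissible sequence, the final guess computes a measure that no member of $E$ computes.
\end{theorem}

For (i) we let the first symbols of the data select half of the candidates. If two different halves receive the same answer, we advance the first half and delay the second. The answer must be a total measure, so it has to assign probabilities on the delayed branch too. We then continue that branch where these probabilities are small.

\begin{corollary}\label{cor.3}
Consider algorithms that receive $r$ and identify every $x$ with $\rho(x)\leq r$. One of them has final guesses of length $O(2^r)$. Each of them has, for all large $r$, a final guess of length $\Omega(2^r)$ on some such $x$.
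\end{corollary}

The upper bound is in Theorem~\ref{theo.1}. For the lower bound, run the given algorithm with $r$ equal to the greatest length in $E$, or $1$ if that is larger. The proof of Theorem~\ref{theo.4}(i) gives programs of length exactly $r=k+\gamma$ for a constant $\gamma$, and a final guess of length at least $2^{r-\gamma}-r-1$.

\section{Prediction}\label{sect.4}
Under the hypothesis of Theorem~\ref{theo.1}, every guess has positive rational conditional probabilities that can be computed exactly. So the learner can predict at every step, although some of its candidates do not halt.

The measure identified need not be the source, but their predictions merge. Take $L=\{0,1\}$. Vovk \cite{Vo87} proved that if $x$ is typical for computable measures $\mu$ and $\nu$, then $\mu(0\mid x_{1:n})-\nu(0\mid x_{1:n})\to0$; see also \cite[Theorem 6]{Mi20}. Apply this with $\nu$ the final guess. The learner's predictions then approach those of every computable measure for which the data are typical.

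\section{Conclusion}\label{sect.concl}
A computable explanation of dependent data can be found in the limit exactly when the length and deficiency of some explanation can be bounded in the limit. Enumerating halting programs is one way to obtain such a bound. Both parts of the bound are needed, and turning it into a single stable program costs an exponential increase in length.

The criterion concerns Definition~\ref{def.id}, in which any correct program is accepted. For c.e.\ and co-c.e.\ sets of halting programs, the method of \cite{VC13} also returns a member of the given set. By Theorem~\ref{theo.4}(iii) this additional property is unattainable already for two programs without a halting guarantee. We have not characterized the classes for which it can be attained.

\appendix

\subsection{Computability}\label{sect.comput}
We fix a universal machine with the usual property of optimality. From an index of a partial computable rational-valued function $V(z,y,j)$ one can compute a string $w$ such that, for all binary $z$, the program $wz$ computes $V(z,\cdot,\cdot)$. By the recursion theorem, the definition of $V$ may use $w$. Thus a construction that is uniform in $k$ may define the behavior of the $2^k$ programs in
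\begin{equation}\label{eq.E}
E=\{wz:|z|=k\}
\end{equation}
while knowing $E$ and the common length $k+|w|$.

Consider a strict linear inequality with rational coefficients among finitely many probabilities of strings. A program $e$ \emph{certifies} it if, for some $j$, the relevant computations $e(y,j)$ halt and the inequality holds for all values within $2^{-j}$ of their results. Certification is semidecidable. A valid program certifies exactly the strict inequalities that are true of its measure.

A program $e$ is valid iff the following hold for all strings $y$, all $j,j'$, and all finite $D\subseteq L$.
\begin{itemize}
\item The computations $e(y,j)$ and $e(y,j')$ halt, and their results differ by at most $2^{-j}+2^{-j'}$.
\item The program certifies $\mu(y)>-2^{-j}$ and $\sum_{a\in D}\mu(ya)<\mu(y)+2^{-j}$. It also certifies $1-2^{-j}<\mu(\epsilon)<1+2^{-j}$, where $\epsilon$ is the empty string.
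\item For some finite $D'\subseteq L$ it certifies $\mu(y)-\sum_{a\in D'}\mu(ya)<2^{-j}$.
\end{itemize}
The first condition gives limits $\mu(y)$ with the required accuracy, and the others say that these form a measure. Each instance is semidecidable. We arrange the instances in a computable sequence of \emph{checks}. An invalid program never passes some check.

\subsection{Kolmogorov Complexity}\label{sect.kolmcomp}
We use three facts from \cite{LV08}. First, $\sum_y2^{-K(y)}\leq1$. Second, the length $K^n(y)$ of a shortest description producing $y$ within $n$ steps ($\infty$ if there is none) is computable, nonincreasing in $n$, and eventually equal to $K(y)$. Third, if $P\geq0$ is a lower semicomputable function on strings with $\sum_yP(y)\leq1$, then $K(y)\leq\log1/P(y)+O(1)$.

A string $y$ of length $n$ \emph{$c$-refutes} a program $e$ if, for some prefix $y'$ of $y$ and some $j\leq n$, the computation $e(y',j)$ halts within $n$ steps and
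\[
e(y',j)+2^{-j}<2^{-c-K^n(y')}.
\]
This relation is decidable and persists when $y$ is extended. For valid $e$,
\begin{equation}\label{eq.ref}
\text{some prefix of $x$ $c$-refutes $e$}\quad\Longleftrightarrow\quad\sigma_e(x)>c.
\end{equation}

\subsection{Measures, Forecasters, and Typicality}\label{sect.measure}
The first lemma is standard. We prove it to cover infinite alphabets.

\begin{lemma}\label{lem.typ}
Let $\mu$ and $\nu$ be computable measures.

(a) We have $\mu\{x:\sigma_\mu(x)>c\}\leq2^{-c}$.

(b) Let $W_1,W_2,\ldots$ be uniformly c.e.\ sets of strings with $\sum_{y\in W_m}\mu(y)\leq4^{-m}$. If $x$ is typical for $\mu$, then for all large $m$ it has no prefix in $W_m$.

(c) If $x$ is typical for $\mu$ and $\inf_n\nu(x_{1:n})/\mu(x_{1:n})>0$, then $x$ is typical for $\nu$.

(d) If $x$ is typical for $\mu$, and both measures have exactly computable rational values, then $\sup_n\nu(x_{1:n})/\mu(x_{1:n})<\infty$.

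(e) A computable sequence $x$ with $\mu(\{x\})=0$ is not typical for $\mu$.
\end{lemma}
\begin{proof}
For (a), the set is covered by the cylinders of the strings $y$ with $\mu(y)<2^{-c-K(y)}$, and these bounds sum to at most $2^{-c}$. For (b), the function $P(y)=\sum_{m:y\in W_m}2^m\mu(y)$ is lower semicomputable with sum at most $1$. Hence $\log1/\mu(y)-K(y)\geq m-O(1)$ for $y\in W_m$. Part (c) follows from the definition of deficiency. For (d), apply (b) to the set $W_m$ of strings that satisfy $\nu(y)>4^m\mu(y)$ and have no proper prefix doing so. Their cylinders are disjoint, which gives the required bound. For (e), let $W_m$ consist of the first prefix of $x$ found to have probability below $4^{-m}$.
\end{proof}

Call a probability mass function $q$ on $L$ \emph{simple} if its values are positive rationals and, when $L$ is infinite, $q(a+1)=q(a)/2$ from some point on. Simple functions have finite descriptions that can be enumerated. If $D\subseteq L$ is finite and the reals $t_a\geq0$ $(a\in D)$ sum to less than $1$, then some simple $q$ has $q(a)>t_a$ on $D$. To see this, choose slightly larger rationals and distribute the remaining mass according to a fixed simple function.

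A \emph{forecaster} $f$ is a partial computable map from strings $y$ to descriptions of simple functions $f(\cdot\mid y)$. A total forecaster defines the measure
\[
\nu_f(a_1\ldots a_n)=\prod_{i=1}^n f(a_i\mid a_1\ldots a_{i-1}),
\]
whose values are positive rationals and exactly computable. The next lemma is a variant of the familiar replacement of a computable measure by an exactly computable one, as in \cite{JL95}.

\begin{lemma}\label{lem.fore}
From a program $e$ one can compute a forecaster $f_e$ with the following properties. If $e$ is invalid, then $f_e$ has finite domain. If $e$ is valid, then $f_e$ is total, and every sequence typical for $\mu_e$ is typical for $\nu_{f_e}$.
\end{lemma}
\begin{proof}
Enumerate $L^*$ computably, without repetition, as $y_1,y_2,\ldots$. On input $y_i$, wait until $e$ passes the first $i$ checks. Then search for a finite $D_i\subseteq L$ and a simple $q$ such that $e$ certifies
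\begin{align}
\mu(y_i)-\sum_{a\in D_i}\mu(y_ia)&<2^{-i},\label{eq.f1}\\
q(a)\mu(y_i)&>(1-2^{-i})\mu(y_ia)\qquad(a\in D_i).\label{eq.f2}
\end{align}
Output the first such $q$. If $e$ is invalid, then the wait never ends for large $i$.

Let $e$ be valid and $\mu=\mu_e$. If $\mu(y_i)=0$, then $D_i=\varnothing$ works. Otherwise choose $D_i$ satisfying \eqref{eq.f1}. The numbers $(1-2^{-i})\mu(y_ia)/\mu(y_i)$ sum to less than $1$, so a suitable $q$ exists. Thus $f_e$ is total.

Let $x$ be typical for $\mu$. The sets $W_m=\{y_ia:i>2m,\ a\notin D_i\}$ are uniformly computable, and by \eqref{eq.f1} their probabilities sum to at most $4^{-m}$. By Lemma~\ref{lem.typ}(b), for all but finitely many $n$ we have $x_{n+1}\in D_i$, where $y_i=x_{1:n}$. For these $n$, \eqref{eq.f2} shows that the positive ratios $R_n=\nu_{f_e}(x_{1:n})/\mu(x_{1:n})$ satisfy $R_{n+1}\geq(1-2^{-i})R_n$. Different $n$ give different $i$, and $\prod_{i\geq1}(1-2^{-i})>0$. So $\inf_nR_n>0$, and Lemma~\ref{lem.typ}(c) applies.
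\end{proof}

\begin{lemma}\label{lem.splice}
{\sc Splicing}
Let $f_0,\ldots,f_{t-1}$ be total forecasters, and let $x$ be typical for every $\nu_{f_j}$. Let $h:L^*\to\{0,\ldots,t-1\}$ be computable. If a total forecaster $g$ satisfies $g(\cdot\mid y)=f_{h(y)}(\cdot\mid y)$ for all but finitely many $y$, then $x$ is typical for $\nu_g$.
\end{lemma}
\begin{proof}
For $0\leq j<t$ define the total forecaster
\[
g_j(\cdot\mid y)=f_{(h(y)+j)\bmod t}(\cdot\mid y).
\]
After each string, the forecasts of the $g_j$ are a permutation of those of the $f_j$. Therefore $\prod_j\nu_{g_j}(y)=\prod_j\nu_{f_j}(y)$ for every $y$, and so
\[
\frac{\nu_{f_0}(x_{1:n})}{\nu_{g_0}(x_{1:n})}
=\prod_{j=1}^{t-1}\frac{\nu_{g_j}(x_{1:n})}{\nu_{f_j}(x_{1:n})}.
\]
Each factor on the right is bounded in $n$ by Lemma~\ref{lem.typ}(d). By Lemma~\ref{lem.typ}(c), $x$ is typical for $\nu_{g_0}$. The ratio $\nu_g(x_{1:n})/\nu_{g_0}(x_{1:n})$ is positive and eventually constant, so $x$ is also typical for $\nu_g$.
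\end{proof}

\subsection{Proofs of the Theorems}\label{sect.proofs}
\begin{proof} {\sc of Theorem~\ref{theo.1}: Identification Without a Halting Guarantee}.
For a finite set $S$ of programs define a forecaster $g_S$. On input $y$ it dovetails the computations of $f_e(\cdot\mid y)$ for $e\in S$, in a fixed order, and returns the first result. Let $\pi(S)$ be a program that on input $(y,j)$ computes the product defining $\nu_{g_S}(y)$. If $S$ has a valid member, then $g_S$ is total and $\pi(S)$ is valid. The algorithm is:
\begin{tabbing}
{\bf for} \= $n:=0,1,2,\ldots$\\
\> $S_n:=\{e\in E: x_{1:n}\text{ does not $c$-refute }e\}$;\\
\> {\bf output} $\pi(S_n)$.
\end{tabbing}

The sets $S_n$ decrease. By hypothesis and \eqref{eq.ref}, they all contain a valid program. So all guesses are valid, there are at most $N-1$ changes, and the sets stabilize at some $S$. Let $T\neq\varnothing$ be the set of valid members of $S$. By \eqref{eq.ref} and Lemma~\ref{lem.fore}, $x$ is typical for $\nu_{f_e}$ for every $e\in T$.

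The forecasters of the members of $S\setminus T$ have finite domains. Hence, for all but finitely many $y$, the first result comes from a member of $T$. Let $h(y)$ name that member, and let it name a fixed member of $T$ on the exceptional strings. Since $T$ is a fixed finite set, $h$ is computable. (It is used only in the analysis; the algorithm need not know $T$.) By Lemma~\ref{lem.splice}, $\pi(S)$ is correct for $x$.

There are $2^N-1$ nonempty subsets of $E$. If $E$ consists of all programs of length at most $r$, then $S$ is determined by its characteristic string $z$ of length $2^{r+1}-1$. In that case we take $\pi(S)=wz$ for a fixed $w$.
\end{proof}

\begin{proof} {\sc of Theorem~\ref{theo.2}: Criterion for Computable Measure Identification}.

(ii) $\Rightarrow$ (i). Write $F(x)=\sup_nF_0(x_{1:n})$ and put $r_n=\max_{m\leq n}F_0(x_{1:m})$. At time $n$, output the guess of Theorem~\ref{theo.1} on $x_{1:n}$, with $c=r_n$ and with $E$ the set of programs of length at most $r_n$. For $x\in X$ the numbers $r_n$ stabilize at $F(x)\geq\rho(x)$. From then on we follow one run of that algorithm, and its hypothesis is satisfied.

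(i) $\Rightarrow$ (iii) is immediate.

(iii) $\Rightarrow$ (ii). Let $e_n$ be the $n$th guess. Let $c_n$ be the least $c\in\{0,\ldots,n\}$ such that $x_{1:n}$ does not $c$-refute $e_n$, with $c_n=n$ if there is none. The function
\begin{equation}\label{eq.F}
F(x)=\sup_n\max\{|e_n|,c_n\}
\end{equation}
is lower semicomputable. Suppose that the algorithm vacillates correctly on $x$. For large $n$ the guess $e_n$ lies in a fixed finite set of correct programs. By \eqref{eq.ref} the $c_n$ are bounded, so $r=F(x)$ is finite. Take a program $e$ that is guessed infinitely often. It is valid and $|e|\leq r$. If $\sigma_e(x)>r$, then all long prefixes of $x$ would $c$-refute $e$ for every $c\leq r$. This would give $c_n>r$ for some $n$, which is impossible. Hence $\rho(x)\leq r$.

It remains to prove the last assertion, whose case $t=1$ is the equivalence of (i) and (iv). If $X$ is a union of $t$ identifiable sets, choose one of the $t$ algorithms at random, each with a dyadic probability greater than $1/(t+1)$.

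Conversely, take a probabilistic algorithm as in the assertion. Apply \eqref{eq.F} to its run with coin sequence $\omega$, and call the result $G(x,\omega)$. Every successful run has $\rho(x)\leq G(x,\omega)<\infty$. For $1\leq j\leq t$ put
\[
F_j(x)=\min\Big\{r\in{\cal N}:\Pr_\omega[G(x,\omega)\leq r]\geq\frac j{t+1}\Big\},
\]
with $\min\varnothing=\infty$. We have $F_j(x)>r$ iff $\Pr[G>r]>1-j/(t+1)$. When true, this is confirmed by examining all runs on a finite prefix of $x$. So $F_j$ is lower semicomputable.

Fix $x\in X$ and let $q=\Pr[G<\infty]$, so that $q>1/(t+1)$. Let $j$ be largest with $j/(t+1)<q$. Then $1\leq j\leq t$, the value $F_j(x)$ is finite, and
\[
\Pr[F_j(x)<G<\infty]\leq q-\frac j{t+1}\leq\frac1{t+1}.
\]
The success probability is greater than this, so some successful run has $G(x,\omega)\leq F_j(x)$. Hence $\rho(x)\leq F_j(x)<\infty$. Thus $X$ is covered by the $t$ sets $\{x:\rho(x)\leq F_j(x)<\infty\}$, and each of them is identifiable.
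\end{proof}

\begin{example}\label{exam.A}
Let $X=\{0^b1x:b\in{\cal N},\ \rho(0^b1x)\leq b\}$. It satisfies (ii), with $F$ the number of leading zeros. Let $x$ be typical for any computable measure. Prefixing $0^b1$ to the outcomes of that measure gives a measure with a program of length $O(\log b)$. The deficiency of $0^b1x$ for it is bounded independently of $b$, because $K(x_{1:n})\leq K(0^b1x_{1:n})+O(1)$. So $0^b1x\in X$ for all large $b$.

Suppose that every member of $X$ were typical for some member of a c.e.\ or co-c.e.\ set $B$ of valid programs. The forecasters $f_e$ with $e\in B$ occur in a computable list of total forecasters. (In the co-c.e.\ case list all $f_e$, and return a default forecast if $e$ is removed from $B$ before $f_e$ answers.) Mix their measures with weights $2^{-i}$ to obtain a computable $\nu$. By Lemmas~\ref{lem.typ}(c) and~\ref{lem.fore}, every member of $X$ is typical for $\nu$. Now $\nu'(y)=\sum_b2^{-b}\nu(0^b1y)$ is a computable finite measure. By successive extensions we can compute $x$ with $\nu'(x_{1:n})\to0$. By Lemma~\ref{lem.typ}(e), no $0^b1x$ is typical for $\nu$. But $x$ is typical for its point mass, so some $0^b1x$ lies in $X$, a contradiction.
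\end{example}

The remaining proofs use the following observation. For any measure, any string $y$, and any $n$, some proper extension of $y$ has probability below $2^{-n}$. Indeed, $y$ has $2^{n+1}$ extensions by $n+1$ binary symbols.

\begin{proof} {\sc of Theorem~\ref{theo.3}: Necessity of the Deficiency Bound}.
Let $E=\{e_0,\ldots,e_{N-1}\}$ be as in \eqref{eq.E}, with $\gamma=|w|$. We suppress the argument $E$ of the team members $A_1,\ldots,A_{N-1}$. Call $A_i$ \emph{stuck at} $y$ if it makes the same invalid guess on $y$ and on all extensions of $y$. An \emph{$n$-move against $A_i$ from $y$} is a proper extension $y'$ of $y$ such that either
\begin{itemize}
\item $A_i(y')\neq A_i(y)$, or
\item the program $A_i(y)$ passes the first $n$ checks and certifies $\mu(y')<2^{-n}$.
\end{itemize}
Being an $n$-move is semidecidable. If $A_i$ is not stuck at $y$, then an $n$-move against it from $y$ exists for every $n$.

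Enumerate the extensions of $0^b1$ as $z_1,z_2,\ldots$. For $0\leq v<N$ and $m\geq1$, build a sequence $x^{v,m}$ in rounds, starting from $z_m$. In round $n$, first append $0$. Then do the following $v$ times: search for an $n$-move from the current string against a member not yet moved against in this round, and extend the string by the first one found. A search may fail to end. On input $(y,j)$, the program $e_v$ waits for the first $|y|$ symbols of $x^{v,1},\ldots,x^{v,j}$. It then returns the sum of $2^{-m}$ over those $m\leq j$ for which $x^{v,m}$ starts with $y$. If all $x^{v,m}$ are infinite, then $e_v$ is valid and its measure is the mixture of their point masses with weights $2^{-m}$.

Let $d$ be the greatest number of members stuck at one extension of $0^b1$, attained at $z_m$, say. Put $v=N-1-d$. At every extension of $0^b1$ at least $v$ members are not stuck. Hence every search for this $v$ ends, and $e_v$ is valid. We have $\mu_{e_v}(0^b1)=1$, and the computable sequence $x=x^{v,m}$ has probability at least $2^{-m}$.

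The $d$ members stuck at $z_m$ fail on $x$. Each of their guesses never passes some check, so for large $n$ there is no $n$-move against them from an extension of $z_m$. Consequently every late round in the construction of $x$ contains a move against each of the other $v$ members. Suppose that one of these converges on $x$ to a valid program $g$. Then the late moves against it are of the second kind, so $\mu_g(\{x\})=0$. By Lemma~\ref{lem.typ}(e), $g$ is not correct for $x$. All members therefore fail.
\end{proof}

\begin{proof} {\sc of Theorem~\ref{theo.4}: The Cost of Identification}.
In each part we construct a set $E$ of the form \eqref{eq.E}, and write $A(y)$ for the guess on $y$ given $E$.

(i) Put $m=N-k$. Since $\binom N{N/2}\geq2^N/N=2^m$, we can computably assign distinct subsets $S_s\subseteq E$ of size $N/2$ to the strings $s\in\{0,1\}^m$. No one of these subsets contains another. For every $s$ we maintain a growing string $u_s$, initially $s1$, with limit $x^s$.

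The program $e\in E$ describes the following source. Choose $s$ uniformly; output $x^s$ if $e\in S_s$, and $s0^\infty$ otherwise. The program answers a query about $y$ as soon as $|u_s|\geq|y|$ for all $s$ with $e\in S_s$. It is therefore valid if all these $x^s$ are infinite. For valid $e\in S_s$ we have
\begin{equation}\label{eq.mass}
\mu_e(x^s_{1:n})=2^{-\min\{n,m\}}.
\end{equation}

Throughout the construction we approximate $K$ from above. We declare $s$ \emph{spoiled} when we find a prefix $y$ of $u_s$ with $K(y)<\min\{|y|,m\}-1$. One such $y$ spoils at most $2^{m-\min\{|y|,m\}}\leq2^{m-1-K(y)}$ strings $s$. So at least $2^{m-1}$ strings are never spoiled. If $s$ is never spoiled and $S_s$ has a valid member, then $x^s$ is admissible by \eqref{eq.mass}.

Round $n$ begins by appending $0$ to every $u_s$. If the strings $s$ not yet spoiled have pairwise distinct guesses $A(u_s)$, the round ends. Otherwise take the first pair $s\neq s'$ of them, in a fixed order, with $A(u_s)=A(u_{s'})$. Call this guess $g$. Keep $u_{s'}$ fixed and append zeros, one at a time, to all other $u_t$, until one of these events is observed:
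\begin{enumerate}
\item $s$ becomes spoiled;
\item $A(u_s)\neq g$;
\item $g$ certifies $\mu(u)<2^{-n}$ for an extension $u$ of $u_{s'}$.
\end{enumerate}
In the third case replace $u_{s'}$ by $u$. The round then ends.

Every round ends. Suppose that one does not. Then $x^t$ is infinite for all $t\neq s'$, so every program in the nonempty set $S_s\setminus S_{s'}$ is valid. Since $s$ is never spoiled, $x^s$ is admissible. The final guess on it is $g$, so $g$ is valid. But then the third event occurs, a contradiction.

Thus all $x^s$ are infinite and computable, and all members of $E$ are valid. For each $s$ that is never spoiled, $A$ converges on $x^s$ to a correct program $g_s$. Suppose that two of these programs coincide. From some round on, no more strings are spoiled and the guesses on all unspoiled branches are final. Every later round then selects the same pair $s,s'$ and ends by the third event. Hence $\mu_{g_{s'}}(\{x^{s'}\})=0$, contrary to Lemma~\ref{lem.typ}(e). So there are at least $2^{m-1}$ distinct final guesses. Only $2^{m-1}-1$ binary strings are shorter than $m-1$.

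(ii) Write $E=\{e_1,\ldots,e_N\}$. Each program builds a growing string and describes the point mass on its limit, answering a query when the string is long enough. An infinite limit has deficiency at most $0$, so it is admissible.

After step $j$ we shall have a string $u$ along which $A$ has made at least $j-1$ changes, and an infinite extension $x$ of $u$ to which one of $e_1,\ldots,e_j$ is committed. In step $1$, take $u$ empty and commit $e_1$ to $x=0^\infty$. In step $j+1$ let $g=A(u)$. The program $e_{j+1}$ starts from $u$. For $n=1,2,\ldots$ it searches for a proper extension of its string whose probability $g$ certifies to be below $2^{-n}$, and adopts it. In parallel we search for an extension $u'$ of $u$ with $A(u')\neq g$ that is a prefix of $x$ or of the string of $e_{j+1}$.

This search succeeds. Otherwise $g$ is the final guess on $x$, and so it is valid. Then $e_{j+1}$ builds an infinite computable sequence of $\mu_g$-probability zero. This sequence is admissible and $g$ is the final guess on it, contrary to Lemma~\ref{lem.typ}(e).

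When $u'$ is found, commit $e_{j+1}$ to continue its string with zeros. Replace $u$ by $u'$, and let $x$ be one of the two sequences that extends $u'$. After step $N$ we have at least $N-1$ changes.

(iii) Let $\mu_0$ be the point mass on $0^\infty$, and let $\mu_1$ give probability $1/2$ to each of $0^\infty$ and $1^\infty$. Write $E=\{e_0,e_1\}$. The program $e_i$ answers queries about the $n$th string according to $\mu_i$, but only after it has been \emph{favored} $n$ times. At stage $n$, run the guess $A(0^n)$ for $n$ steps on input $(0,3)$, which asks for the probability of the string $0$ to within $1/8$. Favor $e_0$ if it returns a value below $3/4$, and favor $e_1$ otherwise.

At least one program is favored infinitely often and is valid, so $0^\infty$ is admissible. Let $g$ be the final guess on it. Since $g(0,3)$ halts, the same program is favored at all late stages, and the other one is invalid. If $e_0$ is the valid one, then $\mu_g(0)<7/8<\mu_0(0)$. If $e_1$ is, then $\mu_g(0)\geq5/8>\mu_1(0)$. In both cases no member of $E$ computes $\mu_g$.
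\end{proof}

\end{document}
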